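# The Price of Consistency in Posted-Price Auctions with Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A pricing algorithm is *consistent* if it never asks more than a rejected price or less than an accepted one. We determine the optimal strategic regret of consistent algorithms over a known horizon $T$. For deterministic algorithms it has a phase transition in the buyer's discount factor $\gamma$: it is $\Theta(\log T\log\log T)$ for $\gamma\le 1/2$ and $\Theta(T^{1/4}\sqrt{\log T})$ for $\gamma>1/2$. Randomization removes the transition and gives $\Theta(\log T\log\log T)$ for every $\gamma$. We find the leading constants of both logarithmic rates, and show that penalized fast search is optimal among deterministic consistent searches that can enforce penalties. We also determine the dependence on $\gamma$ as $\gamma\to1$, up to constants for deterministic algorithms and up to logarithmic factors for randomized ones.

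## 1 Introduction

A seller who deals repeatedly with one buyer can learn her valuation from her decisions, and she can reject affordable prices to mislead him. Amin et al. [1] introduced strategic regret to measure the resulting loss. Against a buyer with a fixed valuation and a fixed discount factor $\gamma$, their monotone algorithm has regret $O(\sqrt T)$. Mohri and Muñoz Medina [8] showed that no monotone algorithm does better, and turned to the larger class of *consistent* algorithms. Starting from the fast search of Kleinberg and Leighton [7], they repeated each rejected price for several penalty rounds. The resulting algorithm, penalized fast search (PFS), has regret $O(\log T\log\log T)$.

The description of PFS leaves open what happens if the buyer *buys* during a penalty round. She has then both rejected and accepted the same price, so a consistent seller must keep that price forever. One rejection thus locks in any price, however long the penalty. This raises the question we study: how well can a seller do if his actual offers must be consistent?

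Later work obtained better rates by giving up consistency. Drutsa [2, 3] reads PFS as resuming its upward search after such a purchase, which exceeds a rejected price. He proved that deterministic consistent algorithms that do not know $T$ have linear regret, and attained the optimal rate $\Theta(\log\log T)$ under two relaxations of consistency. Write $H=1/(1-\gamma)$, the quantity denoted $T_\gamma$ in [8]. Without the constraint, Haghtalab et al. [6] obtained regret $O(\log T+H\log H)$, and Zuo [9] obtained $\Theta(H)$ using menus. For consistent algorithms with a known horizon and fixed $\gamma>1/2$, the best bounds we know of are $\Omega(\log\log T)$ and $O(\sqrt T)$.

We close this gap. Let
$$L=\log_{1/\gamma}T\cdot\log_2\log_2T,\qquad \Phi=H\,T^{1/4}\sqrt{\log\big(1+\sqrt T/H\big)} .$$
The minimax regret of consistent algorithms is as follows, where $\widetilde\Theta$ hides a factor $\log T\log\log T$.

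| | fixed $\gamma\le 1/2$ | fixed $\gamma>1/2$ | uniformly for $3\le H\le T$ |
|---|---|---|---|
| deterministic | $(1+o(1))L$ | $\Theta(T^{1/4}\sqrt{\log T})$ | $\Theta(\Phi)$ |
| randomized | $(\frac12+o(1))L$ | $(\frac12+o(1))L$ | $\widetilde\Theta(\min\{H^{3/2},\sqrt{HT}\})$ |

Section 3 shows that consistent prices can neither fall nor rise quickly. Section 4 gives one algorithm attaining all the upper bounds, and Section 5 gives the lower bounds.

We borrow several ideas. Penalty rounds come from [8]. Repeated squaring of the search scale, in both upper and lower bounds, comes from [7]. Drutsa [2, 3] exploited the fact that consistency makes a lie permanent, and he also compares one round's discount weight with a tail of later weights. Lemma 1 is a version of the skimming property from bargaining theory [4].

## 2 Setup

A buyer has a private valuation, or *type*, $v\in[0,1]$. In each round $t=1,\dots,T$, where $T\ge4$, the seller offers $p_t\in[0,1]$. The buyer accepts ($a_t=1$) or rejects ($a_t=0$). The seller knows $T$ and $\gamma\in(0,1)$ and announces his algorithm, which may depend measurably on a hidden random seed $\omega$.

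At every history the buyer maximizes her expected surplus $\mathbb E\sum_t\gamma^{t-1}a_t(v-p_t)$. When indifferent she acts myopically, buying if and only if $v>p_t$. Define
$$\mathrm{Reg}(v,\omega)=Tv-\sum_{t=1}^T a_tp_t,\qquad R=\sup_{v\in[0,1]}\mathbb E\,\mathrm{Reg}(v,\omega).$$

**Definition 1** ([8]). An algorithm is *consistent* if, for every seed, every sequence of decisions and all $t<\tau$, we have $p_\tau\ge p_t$ when $a_t=1$ and $p_\tau\le p_t$ when $a_t=0$.

All algorithms below are consistent. Let $W_t=\sum_{\tau=t}^T\gamma^{\tau-1}$, with $W_t=0$ for $t>T$. We will use $W_t\le H\gamma^{t-1}$, $W_{t+j}\le\gamma^jW_t$ and $\gamma\le e^{-1/H}$.

An example shows the difficulty. Take $\gamma=0.9$ and $v=0.7$, and run fast search with long penalties while respecting Definition 1. If the buyer accepts the first price $1/2$, she earns $0.2$ and then faces a long penalty at price $3/4$. If she rejects once and buys at $1/2$ ever after, she earns about $1.8$. She does the latter, and the regret is linear. In general, locking a price gives up the weight $\gamma^{t-1}$ to secure $W_{t+1}$, and the second can be larger only when $\gamma>1/2$.

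## 3 Consistent algorithms

A *node* $n$ is an observed history together with the current price $p_n$. Let $S_n^+(v)$ and $S_n^-(v)$ be the optimal expected surplus from the current round on if the buyer accepts and rejects, respectively. We define these for all real $v$. They are continuous and nondecreasing in $v$.

**Lemma 1.** *No type $v\le p_n$ buys at $n$. If a type buys at $n$, so does every higher type.*

*Proof.* After an acceptance all prices are at least $p_n$. So $v\le p_n$ gives $S_n^+(v)\le0\le S_n^-(v)$, and $v$ rejects. For $v>p_n$, the ratio $(v-q)/(v-p_n)$ is nondecreasing in $v$ if $q\ge p_n$, and nonincreasing if $q\le p_n$. Sum over rounds, take expectations and maximize over strategies. This shows that $S_n^+(v)/(v-p_n)$ is nondecreasing and $S_n^-(v)/(v-p_n)$ is nonincreasing. ∎

In particular, every round contributes nonnegative regret. The first-round regrets of types $1/2$ and $1$ sum to at least $1/2$, so $R\ge1/4$.

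**Definition 2.** The *threshold* $\theta_n\in[p_n,\infty]$ is the infimum of the real $v$ that buy at $n$. The *slack* of $n$ is $s_n=\theta_n-p_n$.

**Lemma 2.** *Suppose that, under seed $\omega$, some type $v\le1$ reaches $n$ and buys there. Then $\mathrm{Reg}(z,\omega)\ge T(z-p_n)$ for all $z\in[p_n,\theta_n)$. In particular, under a deterministic algorithm every purchase occurs at a node of slack at most $R/T$.*

*Proof.* Types $z$ and $v$ first disagree at $n$ or earlier. By Lemma 1, at that point $z$ rejects a price that $v$ accepts, and this price is at most $p_n$. By consistency, $z$ never pays more than $p_n$, before or after. ∎

Small slack forces prices to fall slowly.

**Lemma 3.** *Let $n$ be a node in round $t$ with finite slack $s$. Let $x>0$ and $t<t'\le T$. Let $P$ be the conditional probability that a buyer who rejects every offer from $n$ on sees a price at most $p_n-x$ by round $t'$. Then*
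$$P\,(s+x)\max\{\gamma^{t'-1},W_{t'+1}\}\le sW_t .$$

*Proof.* By continuity, $S_n^-(\theta_n)\le S_n^+(\theta_n)\le sW_t$. Type $\theta_n$ can reject until such a price appears. She can then either buy once, or reject once more and buy in every later round. ∎

The option of locking a price also forces prices to rise slowly. Put
$$m=\lceil H/8\rceil,\qquad \Lambda=\min_{t\le T/2}\frac{W_{t+m}}{\gamma^{t-1}}\ \ge\ H-m-He^{-T/(2H)} .$$
If $16\le H\le T$, this gives $\Lambda\ge H/5$. Fix $H_0\in(2,3]$. If $H_0\le H<16$, then $H-m\ge H/2+(H_0-2)/2$. Hence, once $T$ exceeds a constant depending on $H_0$,
$$\Lambda\ge\max\{H/5,\ H_0/2\}>1\qquad\text{for all }H\in[H_0,T].\tag{1}$$

Fix a type $v$ and condition on the node of her first purchase. Denote its round by $\kappa$ and its price by $\pi$, and set $\rho=v-\pi$. Choose $\alpha\ge2$ and $w>0$ with $\alpha w\le\rho/2$.

Let $t_0=\kappa$. Let $t_{i+1}$ be her first purchase round at or after $t_i+m$, or $T$ if there is none. Let $f_i$ be the highest price she has paid through round $t_i$. Set $\Delta_i=f_{i+1}-f_i$ if

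- $t_i\le T/2$,
- $f_i\le\pi+\rho/2$, and
- all her purchases through round $t_{i+1}$ have slack at most $w$.

Otherwise set $\Delta_i=0$.

**Lemma 4.** *(a) For every $i$, $\ \Lambda\,\mathbb E\min\{\Delta_i,(\alpha-1)w\}\le\alpha w$.*

*(b) If all her purchases have slack at most $w$ and $\sum_{i<N}\Delta_i\le\rho/2$, then $\mathrm{Reg}(v,\omega)\ge\frac\rho2\min\{Nm,T/2\}$.*

*Proof.* (a) Condition further on the node in round $t=t_i$. We may assume that $t\le T/2$, that its price $p=f_i$ is at most $\pi+\rho/2$, and that its slack is at most $w$. Otherwise $\Delta_i=0$.

Place the type $u=p+\alpha w\le v$ at this node, and let her continue under the same seed as $v$. Define her *shortfall* in a round $\tau>t$ of her own play as
$$\gamma^{\tau-1}\big(\alpha w-a_\tau(u-p_\tau)\big)\ge0 .$$
She buys in round $t$, although rejecting would guarantee $\alpha wW_{t+1}$. So her expected total shortfall is at most $\alpha w\gamma^{t-1}$. We bound it from below in two cases.

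Suppose $u$ and $v$ act alike through round $t_{i+1}$. Then $f_{i+1}<u$. In every round from $t+m$ on, $u$ either rejects or pays at least $f_{i+1}$. Her shortfall is therefore at least $\Delta_iW_{t+m}$.

Otherwise they first disagree at a node $n'$ in a round $\sigma\le t_{i+1}$, where $v$ buys and $u$ rejects. If $s_{n'}>w$, then $\Delta_i=0$. If $s_{n'}\le w$, then
$$S_{n'}^-(u)\le S_{n'}^-(\theta_{n'})\le wW_\sigma .$$
Given $n'$, the expected shortfall from round $\sigma$ on is thus at least $(\alpha-1)wW_\sigma$. There are no purchases in rounds $t+m\le\tau<\sigma$, so the conditional expected total is at least $(\alpha-1)wW_{t+m}$.

Together, the two cases give $W_{t+m}\,\mathbb E\min\{\Delta_i,(\alpha-1)w\}\le\alpha w\gamma^{t-1}$.

(b) Let $j$ be the first index with $j=N$ or $t_j>T/2$. By induction, $f_i=\pi+\sum_{i'<i}\Delta_{i'}\le\pi+\rho/2$ for $i\le j$. Each of the first $t_j\ge\min\{Nm,T/2\}$ rounds therefore costs at least $\rho/2$. ∎

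## 4 An optimal algorithm

The algorithm is built from *tests*. A test of a price $p$ has a penalty length $r\ge1$ and a release probability $\eta\in(0,1]$. It begins by offering $p$.

- If the buyer rejects, $p$ is offered for $r-1$ more rounds. The test *fails* if she rejects all $r$ offers.
- If she accepts, the test ends in *success* with probability $\eta$. Otherwise $p$ is offered again, and a fresh coin is tossed after each further acceptance.
- If she ever gives both answers within the test, the price is *locked* at $p$ for all remaining rounds.

The coin is the new ingredient. When $\eta$ is small, a buyer who accepts will probably be able to lock the same price in the next round. She therefore keeps postponing the lock.

> **Algorithm 1.** The parameters are $\eta$, an offset $\xi$, steps $\delta_0\ge\dots\ge\delta_K>0$ with $K\ge1$, and penalties $r_0,\dots,r_K$. Start with $[a,b]=[0,1]$. A successful test of $p$ sets $a=p$, and a failed one sets $b=p$. Level $k$ uses penalty $r_k$.
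>
> 1. At level $0$, test the points of $(\xi+\delta_0\mathbb Z)\cap(0,1)$ in decreasing order, until a test succeeds or no point remains.
> 2. At each level $k=1,\dots,K$, test the points of $(\xi+\delta_k\mathbb Z)\cap(a,b)$ in increasing order, until a test fails or no point remains.
> 3. Offer $a$ in all remaining rounds.

The algorithm is consistent, and it is deterministic when $\eta=1$ and $\xi=0$. Let $\ell$ be the largest value of $(v-p)_+$ over prices $p$ rejected within tests, or $0$ if there are none.

**Proposition 1.** *For every $v$, the expected regret of Algorithm 1 is at most*
$$r_0\Big(1+\frac1{\delta_0}\Big)+\sum_{k=1}^Kr_k+\frac3\eta\sum_{k=1}^K\frac{\delta_{k-1}^2}{\delta_k}+T\delta_K+T\,\mathbb E\ell .\tag{2}$$

*Proof.* We always have $v\le b+\ell$, and $b-a\le\delta_k$ after level $k$. Level $0$ has at most $1+1/\delta_0$ tests. At each later level only the last test contains rejections. So the first two terms cover all rejections within tests.

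A test contains at most $1/\eta$ purchases in expectation. At level $0$ only one test has purchases, each costing at most $\delta_0+\ell$, and $\delta_0\le\delta_0^2/\delta_1$. Level $k\ge1$ has at most $2\delta_{k-1}/\delta_k$ tests, whose purchases each cost at most $\delta_{k-1}+\ell$.

The final constant price is either $0$ or a previously accepted price. So a buyer with $v>0$ buys in all the remaining rounds, each costing at most $\delta_K+\ell$. Over the whole game, the terms $\ell$ sum to at most $T\ell$. ∎

**Lemma 5.** *Suppose $\gamma\le1/2$ or $\eta\le H^{-2}$. If $p$ is rejected in a test with penalty $r$, then $v-p\le H\gamma^r$.*

*Proof.* Let $x=v-p>H\gamma^r$. Consider an offer in round $t$ with no earlier rejection in the same test. Rejecting leads either to a lock, worth at most $xW_{t+1}$, or to failure, worth at most $W_{t+r}<x\gamma^{t-1}$.

Accepting, and locking in the next round if possible, is worth at least $x\gamma^{t-1}+(1-\eta)xW_{t+2}$. It remains to see that this exceeds $xW_{t+1}$. If $\gamma\le1/2$, then $\gamma^{t-1}>W_{t+1}$. If $\eta\le H^{-2}$, the difference is at least $x\gamma^{t-1}(1/H-\eta H\gamma^2)>0$. ∎

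**Theorem 1.** *Algorithm 1 can be tuned to achieve each of the following.*

*(a) Deterministically, $R\le L+O(\log T)$ for $\gamma\le1/2$.*

*(b) Deterministically, $R=O(\Phi)$ for every $\gamma$.*

*(c) With randomization, $R\le L/2+O(H^{3/2}\log T)$ for $H\le T$.*

*Proof.* (a) Take $\eta=1$, $\xi=0$, $K=\lceil\log_2\log_2T\rceil$, $\delta_k=2^{-2^k}$ and $r_k=r=\lceil\log_{1/\gamma}(HT)\rceil$. Lemma 5 gives $\ell\le1/T$. So (2) is at most $(K+3)r+3K+2=L+O(\log T)$.

(b) Put $\varepsilon=\Phi/T$ and $y=\sqrt T/H$. Take $\eta=1$, $\xi=0$, $K=1$ and
$$\delta_0=\varepsilon y,\qquad\delta_1=\varepsilon/H^2,\qquad r_0=1+\lceil H\log(1+y)\rceil,\qquad r_1=1 .$$
We claim that $\ell\le\varepsilon$. Suppose a test of $p$ begins in round $t$ and $x=v-p>\varepsilon$. If the buyer accepts and then rejects the next offer, the price is $p$ from round $t+2$ on. So accepting is worth at least
$$x\gamma^{t-1}+xW_{t+2}\ \ge\ xW_{t+1}+x\gamma^{t-1}/H .$$

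At level $1$, rejecting is worth at most $(x+\delta_1)W_{t+1}\le xW_{t+1}+\varepsilon\gamma^{t-1}/H$, which is less.

At level $0$, suppose she rejects and fails $j$ tests, counting from the present one, before first buying. If $j=0$, she earns at most $xW_{t+1}$. If $j\ge1$, she never pays less than $p-j\delta_0$, so she earns at most
$$(x+j\delta_0)W_{t+jr_0}\le x(1+y)^j\gamma^{j(r_0-1)}W_{t+1}\le xW_{t+1}.$$
This proves the claim.

Since $\delta_0^2/\delta_1=\Phi$, the bound (2) is at most $r_0(1+H\sqrt T/\Phi)+1+5\Phi$. We have $H\log(1+y)\ge\log(1+\sqrt T)\ge1$, so $r_0\le3H\log(1+y)$. Hence $r_0H\sqrt T/\Phi\le3\Phi$. Also $1\le r_0\le3\Phi$, because $\log(1+y)\le\sqrt T$.

(c) Take $\eta=H^{-2}$, $\xi$ uniform on $[0,1]$, $K$ as in (a), and
$$\delta_k=\frac{2^{-2^k}}{\lceil\sqrt H\rceil},\qquad w_k=\sqrt{\delta_k/T},\qquad r_k=\lceil\log_{1/\gamma}(H/w_k)\rceil .$$
By Lemma 5, level $k$ contributes at most $w_k$ to $\ell$. It contributes only if its grid meets $[v-w_k,v]$. As $1/\delta_k$ is an integer, this has probability at most $w_k/\delta_k$. Thus $T\,\mathbb E\ell\le K+1$.

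Next, $r_k\le\frac12\log_{1/\gamma}T+O\big(H(2^k+\log H)\big)$ and $2^K\le2\log_2T$. The first two terms of (2) therefore total at most $L/2+O(H^{3/2}\log T)$. The third is at most $3KH^{3/2}$, and the fourth is at most $1$. ∎

## 5 Lower bounds

We begin with the polynomial bound. Because prices rise slowly, the first accepted price must be close to $v$. The initial descent must then stop at many prices, and each stop takes time.

**Theorem 2.** *For every $H_0>2$ there is $c>0$ such that every deterministic consistent algorithm has $R\ge c\,\Phi$ whenever $H_0\le H\le T$.*

*Proof.* We may assume $H_0\le3$, and constants may depend on $H_0$. Since $R\ge1/4$ and $\Phi\le\sqrt{HT}\le T$, we may also assume that $R\le T/16$ and that $T$ is large enough for (1). Put $\varepsilon=R/T$ and $y=\sqrt T/H$. By Lemma 2, all purchases have slack at most $\varepsilon$.

*The first accepted price.* Fix $\alpha\ge2$ with $\alpha/(\alpha-1)<H_0/2$. Consider a type whose first purchase has $\rho\ge2\alpha\varepsilon$. Lemma 4(a) with $w=\varepsilon$ gives
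$$\min\{\Delta_i,(\alpha-1)\varepsilon\}\le\alpha\varepsilon/\Lambda<(\alpha-1)\varepsilon .$$
Hence $\Delta_i\le\alpha\varepsilon/\Lambda$. This step needs both determinism and $\gamma>1/2$.

Apply Lemma 4(b) with $N=\lfloor\rho\Lambda/(2\alpha\varepsilon)\rfloor\ge\rho\Lambda/(4\alpha\varepsilon)$. It gives
$$\varepsilon T\ge\min\Big\{\frac{\rho^2H^2}{320\,\alpha\varepsilon},\ \frac{\rho T}4\Big\}.$$
So there is a constant $C\ge1$ such that every type who ever buys satisfies
$$\rho\le\delta:=C\varepsilon(1+y).\tag{3}$$
If $\delta\ge1/4$, then $R=\Omega(\min\{T,H\sqrt T\})=\Omega(\Phi)$. Assume from now on that $\delta<1/4$.

*The initial descent.* Type $1/2$ first buys by round $2R+1\le6R\le T/2$. Let $\kappa_1<\dots<\kappa_J$ be the rounds, up to and including that purchase, in which some type first buys. Let $q_1\ge\dots\ge q_J$ be the corresponding prices on the all-reject path. Put $\kappa_0=0$, $q_0=1$ and $g_j=q_{j-1}-q_j$.

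We claim that $g_j\le\delta$. This is clear if $g_j\le\varepsilon$. Otherwise consider type $q_{j-1}$. She rejects all offers through round $\kappa_{j-1}$, and no type first buys strictly between $\kappa_{j-1}$ and $\kappa_j$. She exceeds the threshold in round $\kappa_j$. Her first price is thus $q_j$, and (3) proves the claim. Since $q_J<1/2$, it follows that $\sum_{j\ge2}g_j\ge1/4$.

For $j\ge2$, Lemma 3 gives $1+g_j/\varepsilon\le W_{\kappa_{j-1}}/W_{\kappa_j+1}$. For $t\le T/2$ we have $\log(W_t/W_{t+1})\le1/\Lambda\le5/H$. By concavity of the logarithm,
$$\frac{\log(1+\delta/\varepsilon)}{4\delta}\le\sum_{j\ge2}\log\Big(1+\frac{g_j}\varepsilon\Big)\le\frac5H\sum_{j\ge2}(\kappa_j-\kappa_{j-1}+1)\le\frac{60R}H .$$
Substituting the value of $\delta$ gives
$$R^2=\Omega\Big(HT\,\frac{\log(2+y)}{1+y}\Big)=\Omega\Big(HT\,\frac{\log(1+y)}{y}\Big)=\Omega(\Phi^2).\qquad∎$$

A monotone algorithm keeps the first accepted price, so it satisfies (3) with $\delta=\varepsilon$. For $H_0\le H\le T$, the same proof then gives $R=\Omega(\sqrt{HT})$ without the convexity assumption of [8, Proposition 2].

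**Theorem 3.** *Fix $\gamma\in(0,1)$ and let $T\to\infty$. Every consistent algorithm has $R\ge(\frac12-o(1))L$. Every deterministic one has $R\ge(1-o(1))L$.*

*Proof.* We may assume $R\le\log^2T$. Let $M=\lceil\log^3T\rceil$. Put $w=M/T$ in the deterministic case and $w=\sqrt{2M/T}$ in general.

Call a seed *good* if every purchase by every type has slack at most $w$. By Lemma 2, a deterministic algorithm has only good seeds. In general, the same lemma shows that a bad seed has $\int_0^1\mathrm{Reg}(z,\omega)\,dz\ge Tw^2/2=M$. So bad seeds have probability at most $R/M$.

Define $d_0=1$ and $d_{k+1}=d_k^2/(2M^3)$. Let $K$ be the largest index with $d_K\ge d_*:=T^{-1/\log\log T}$. Then
$$K=(1-o(1))\log_2\log_2T,\qquad r:=\Big\lfloor\log_{1/\gamma}\frac{d_*}{wHM}\Big\rfloor=(1-o(1))\log_{1/\gamma}\frac1w .$$
Draw $v$ uniformly from $[0,1]$, independently of the seed. Fix $k<K$, and write $d=d_k$, $D=2d_{k+1}$ and $N=M^2/d$. For large $T$ we have $w<D$, and each of $N$, $r$ and $1+M/D$ is at most $T/2$.

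*Claim.* With probability at least $1-(5+2R)/M$, the buyer reaches by round $T/2$ a node with slack at most $w$ and price in $(v+D,v+d]$.

To prove this, fix a good seed and a cell $(z-d,z]$ of the partition of $(0,1]$ into intervals of length $d$. Put $x_0=z-d$. Let $x_1\le\dots\le x_J$ be the first $N$ prices above $x_0$ that type $z$ pays, counted with repetition, or all of them if there are fewer.

Discard the types within distance $D$ of some $x_j$, $0\le j\le J$, and those in $(x_J,x_J+d/M]$. The discarded fraction of the cell is at most $2(N+1)D/d+1/M\le5/M$.

Consider a remaining type $v$ of the cell with $\mathrm{Reg}(v,\omega)\le M$. She rejects wherever $z$ does, and buys wherever $z$ pays less than $v-w$. If $v>x_J$, she follows $z$ for at least $N$ rounds while paying at most $x_J$. Her regret then exceeds $Nd/M=M$, a contradiction.

So there is a first $j$ with $x_j>v$, and she follows $z$ to the node where $z$ pays $x_j$. This node has the required price and slack. Each earlier round costs more than $D$, so the node occurs by round $1+M/D$. Bad seeds and the event $\mathrm{Reg}(v,\omega)>M$ each have probability at most $R/M$. This proves the claim.

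Now condition on $v$ and on the first node with the properties in the claim. Given $v$, these properties depend only on the observed history, so Lemma 3 applies. Take $x=d_{k+1}$ and $t'=t+r$. Under continued rejection, the price falls by $d_{k+1}$ within $r$ rounds with probability at most $wH/(d_*\gamma^r)\le1/M$.

Put $\zeta=(6+2R)/M=o(1)$. We have shown that, for each $k<K$, with probability at least $1-\zeta$ the buyer rejects at least $r$ offers in $(v+d_{k+1},v+d_k]$. These $K$ intervals are disjoint, and each rejection costs $v$. Therefore
$$R\sqrt\zeta\ \ge\ \mathbb E\big[\mathrm{Reg}(v,\omega)\,\mathbf 1_{v\ge1-\sqrt\zeta}\big]\ \ge\ (1-\sqrt\zeta)\,Kr\,(\sqrt\zeta-\zeta).$$
So $R\ge(1-o(1))Kr$, which gives both statements. ∎

Theorem 3 remains true if the seller can enforce penalties by closing the market in rounds of his choice. Treat a closed round as a forced rejection of the lowest price rejected so far (or of $1$), with threshold $\infty$. The proofs of Lemmas 1 and 2 are unchanged. Lemma 3 holds with $\gamma^{t'-1}$ in place of the maximum, which is the only form used above.

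With its penalty rounds enforced, PFS is such an algorithm. By [8, Proposition 4], its regret is at most
$$(vr+1)(\lceil\log_2\log_2T\rceil+1)+\frac{(1+\gamma)\gamma^rT}{2(1-\gamma)(1-\gamma^r)} .$$
For $r=\lceil\log_{1/\gamma}T\rceil$, this is at most $(1+o(1))L$. Thus no deterministic consistent search, under any schedule of enforced penalties, improves even on the leading constant of PFS.

The last bound concerns patient buyers. It is proved in the Appendix.

**Theorem 4.** *There is an absolute constant $c>0$ such that every consistent algorithm has $R\ge c\min\{H^{3/2},\sqrt{HT}\}$ whenever $H\le T$.*

Since $\Phi\le\sqrt{HT}$ and $L\le H\log T\log_2\log_2T$, Theorems 1–4 combine as follows.

**Corollary 1.** *The minimax regrets of deterministic and randomized consistent algorithms are those in the table of Section 1.*

## 6 Conclusion

Consistency is free against a truthful buyer, since fast search is consistent and has the optimal rate. Against a strategic buyer with a fixed discount factor, it costs a factor of order $\log T$ if the seller randomizes or if $\gamma\le1/2$. Otherwise it costs a power of $T$. For a patient buyer it also raises the dependence on $H$ from nearly linear to $H^{3/2}$, even with randomization. Once $H\ge\sqrt T$, no consistent algorithm improves on the monotone rate $\sqrt{HT}$. We leave open the logarithmic factors in the randomized rate as $\gamma\to1$, and the shape of the transition when $\gamma$ tends to $1/2$ as $T$ grows.

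## Appendix: Proof of Theorem 4

We use the one-sided Hardy–Littlewood maximal inequality [5] in the following standard form. If $f\ge0$ is integrable and $\lambda>0$, then the set of $v$ such that $\int_p^vf>\lambda(v-p)$ for some $p<v$ has measure at most $\lambda^{-1}\int f$.

Since $R\ge1/4$ and $H\le T$, we may assume $H\ge400$ and $R\le T/100$. In particular $\Lambda\ge H/5$. Put $Q=\min\{H^2,T\}$ and $\delta=CR/Q$, where $C=2\cdot10^5$. Draw $v$ uniformly from $[1/2,1]$, independently of the seed.

*The first accepted price.* Each of the following events fails with probability at most $1/20$.

1. $\mathrm{Reg}(v,\omega)\le20R$. This is Markov's inequality.
2. $\int_p^v\mathrm{Reg}(z,\omega)\,dz\le40R(v-p)$ for all $p\in[0,v)$. This is the maximal inequality, averaged over seeds.
3. If the buyer ever buys, then $\sum_{i<N}\min\{\Delta_i,w\}<w$, where $\alpha=2$, $w=\rho/4$ and $N=\lfloor H/200\rfloor$. By Lemma 4(a), the sum has conditional expectation at most $10wN/H\le w/20$.

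Suppose all three hold. The first gives $\kappa\le40R+1\le44R\le T/2$.

Assume for a contradiction that $\rho\ge\delta$. By Lemma 2 and the second event, the slack $s$ of each of her purchases satisfies $Ts^2/2\le40R\rho$. Since $\rho\ge1280R/T$, this gives $s\le\rho/4=w$. The third event gives $\sum_{i<N}\Delta_i<w$. As $Nm\ge H^2/3200$, Lemma 4(b) yields
$$\mathrm{Reg}(v,\omega)\ge\delta Q/6400>20R,$$
contradicting the first event. Hence
$$\Pr[\kappa\le44R\text{ and }\rho<\delta]\ge17/20 .\tag{4}$$

*The initial descent.* Consider the all-reject path, which depends only on the seed. Let $\sigma_1$ be its first round with slack at most $\delta$. Let $\sigma_{i+1}$ be the first round after $\sigma_i$ with slack at most $\delta$ and price at most $p_{\sigma_i}-10\delta$. A round that does not exist is taken to be $\infty$. Let $J$ be the number of indices with $\sigma_i\le44R$.

Condition on the node in round $\sigma_i=t\le44R$. By Lemma 3 with $t'=t+m-1$,
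$$\Pr[\sigma_{i+1}<t+m]\le\frac{W_t}{10\,W_{t+m}}\le\frac H{10\Lambda}\le\frac12 .$$
At most $1+44R/m$ indices $i\le J$ can have $\sigma_{i+1}\ge\sigma_i+m$. Therefore $\mathbb EJ\le2(1+44R/m)$.

On the event in (4), the first purchase occurs on this path, at a node of slack at most $\rho<\delta$. Let $\sigma_i$ be the last of the selected rounds with $\sigma_i\le\kappa$. Then $i\le J$ and $p_{\sigma_i}-10\delta<\pi\le p_{\sigma_i}$. So $v$ lies in one of $J$ intervals of length $11\delta$ determined by the seed. It follows that
$$\frac{17}{20}\le22\,\delta\,\mathbb EJ\le\frac{44CR}Q\Big(1+\frac{44R}m\Big).$$
Thus $Q=O(R+R^2/H)$. Since $Q\ge H$, we conclude that $R=\Omega(\sqrt{HQ})=\Omega(\min\{H^{3/2},\sqrt{HT}\})$. ∎
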